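# Success Probabilities Bound the Speed of the Gaussian (1+,λ) ES on Arbitrary Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the (1+λ) ES and the (1,λ) ES in ℝⁿ with Gaussian mutations whose strength is, after each step, kept or multiplied by one of two fixed factors. On SPHERE, a success probability of 1/5 yields a speed-up of order $\sqrt{\ln\lambda}$, although $\ln\lambda$ is possible. We ask whether another function can do better at this success probability. For every Borel function, we bound the progress towards any fixed point by the success probabilities met during the run.

Let $\lambda=\mathrm{poly}(n)$ tend to infinity, and consider $b=\omega(\ln n)$ halvings of the distance. Assume that the strength changes in at most a $1/\ln\lambda$ fraction of the steps, and that at the first move it is at least a $1/\mathrm{poly}(n)$ fraction of the distance. Then, with overwhelming probability, a run whose success probabilities stay at least 1/5 needs $(0.291\ldots-o(1))\,bn/\sqrt{\ln\lambda}$ steps. Moreover, the optimal $(1+o(1))\,bn\ln2/\ln\lambda$ steps require success probability $\lambda^{-1/4\pm o(1)}$ in almost all steps.

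With a suitable adaptation, both step counts are attained on SPHERE. Finally, we construct a function on which the original 1/5-rule, for a large polynomial λ, misses its target and attains the speed-up $\ln\lambda$.

## 1. INTRODUCTION

A (1+,λ) evolution strategy (ES) maintains one search point. In each step it samples λ mutants and moves to the best one, either always (comma selection) or only if that mutant is no worse than its parent (elitist selection). A mutant that is no worse than its parent is called successful. Rechenberg (1973) proposed to adapt the mutation strength so that about one mutant in five is successful.

Jägersküpper (2006) proved that a (1+,λ) ES with isotropic mutations needs $\Omega(n/\ln\lambda)$ steps to halve its distance from a fixed point, whatever the function. For the 1/5-rule on SPHERE he obtained $O(n/\sqrt{\ln\lambda})$ steps, and he attributed the gap to the rule. The lower bound concerns all functions, however, while the explanation of the gap concerns only one. Is the factor $\sqrt{\ln\lambda}$ caused by SPHERE, or by the success probability itself? A ridge, a system of plateaus, or a discontinuous landscape might offer frequent successes together with fast progress.

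The general lower bounds of Jägersküpper (2008) and of Fournier and Teytaud (2011) do not involve success probabilities. Teytaud and Teytaud (2010) observed that the 1/5-rule cannot give a logarithmic speed-up in fixed dimension, because it shrinks the strength by a bounded factor per step. That obstacle is absent when $\ln\lambda=o(n)$.

Known upper bounds on progress that involve the success probability rest on the geometry of the function. Examples are the progress-rate theory for SPHERE (Beyer, 2001) and the analyses of convex quadratic and strongly convex functions (Morinaga et al., 2021, 2022). For measurable functions, Glasmachers (2020) bounds the decrease in sublevel-set volume from *below* in terms of the success probability. We know of no earlier bound in the other direction for arbitrary functions.

We prove such a bound. Under the assumptions stated in the abstract, no function is asymptotically faster than SPHERE at any prescribed success probability between $\lambda^{-1/4}$ and $1/2-\Omega(1)$. For success probabilities $\lambda^{-\xi}$ with constant $\xi\in(1/4,1)$, we determine the best possible speed only up to a factor of 1.21.

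Sections 2 and 3 describe the algorithm and the tools. Section 4 contains the lower bounds on the runtime, and Section 5 the upper bounds. Section 6 discusses what remains open.

## 2. ALGORITHM, FITNESS LANDSCAPE

Let $f:\mathbb R^n\to\mathbb R$ be any Borel function, and let $x^*$ be any fixed point, for instance a minimizer. Throughout, $\lambda\ge16$ and
$$L:=\ln\lambda,\qquad c:=\sqrt{2L}.$$
The letter $N$ denotes a standard normal vector, and Φ the standard normal distribution function.

We use the template (1+,λ) ES\* of Jägersküpper (2006) with Gaussian mutations. Fix $x_0\ne x^*$, a strength $\sigma_1>0$, and two positive scaling factors, which may depend on $n$ and λ. Step $t=1,2,\dots$ is as follows.

1. Sample λ independent mutants $x_{t-1}+\sigma_tN$. Choose one with the least $f$-value, breaking ties uniformly at random.
2. Let $x_t$ be this mutant. Under elitist selection, put $x_t:=x_{t-1}$ instead if the mutant is worse than $x_{t-1}$.
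3. Obtain $\sigma_{t+1}$ by keeping $\sigma_t$ or multiplying it by one of the two factors. This decision may depend on $f$ and on the whole history.

The *original 1/5-rule* acts every $\lceil n/\lambda\rceil$ steps. It halves the strength if fewer than a fifth of the mutants since its last action were successful, and doubles it otherwise.

Put $p_\sigma(x):=\mathsf P\{f(x+\sigma N)\le f(x)\}$ and
$$p_t:=p_{\sigma_t}(x_{t-1}),\qquad \tilde p_t:=p_{\sigma_t}(x_t).$$
Thus $p_t$ is the success probability in step $t$, and $\tilde p_t=p_{t+1}$ whenever the strength is kept. Let $s$ be the strength in the first step that moves the search point.

We measure a probability $p$ on two scales,
$$z(p):=\max\{0,-\Phi^{-1}(p)\},\qquad \xi(p):=\min\{1,\ln(1/p)/L\}.$$
Finally, let
$$G(z):=2z(c-z)\ \text{ for }0\le z\le c/2,\qquad G(z):=L\ \text{ for }z\ge c/2 .$$
The parabola $2z(c-z)$ is the classical progress rate on $\mathrm{SPHERE}(x)=|x|^2$ for large λ, at normalized strength $2z$ (cf. Beyer, 2001).

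## 3. PRELIMINARIES

Asymptotics refer to $n\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-n^{\Omega(1)})$.

A nonnegative kernel $K$ acts by $(Kh)(x)=\int K(x,y)h(y)\,dy$, and $\|K\|_\nu$ is its operator norm on $L^\nu(\mathbb R^n)$. Let $H_\tau(x,\cdot)$ be the density of $x+\sqrt\tau N$, and let $H:=H_1$.

Suppose that $\int K(x,y)\,dy\le1$ for all $x$ and that $1/2\le\alpha\le1$. Jensen's inequality gives $(Kh)^{2\alpha}\le K(h^{2\alpha})$ for $h\ge0$. Hence
$$\|K\|_2^2\le\|K\|_{1/\alpha}^{1/\alpha}.\tag{1}$$

We need four known facts about Gaussian vectors. The first is the tail estimate
$$\frac{e^{-v^2/2}}{3(1+v)}\le\Phi(-v)\le e^{-v^2/2}\qquad(v\ge0).\tag{2}$$
The second is the shift inequality, a consequence of the Neyman–Pearson lemma (Kuelbs and Li, 1998). For Borel sets $A$,
$$\mathsf P\{y+N\in A\}\ge\Phi(-z)\ \Longrightarrow\ \mathsf P\{x+N\in A\}\ge\Phi(-z-|x-y|).\tag{3}$$

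For the other two, let $U,V$ be jointly normal standard vectors with cross-covariance $e^{-\tau}I$, and let $g,h\ge0$. Norms in (4) and (5) refer to the standard Gaussian measure. Hypercontractivity (Nelson, 1973) states that
$$\mathsf E[g(U)h(V)]\le\|g\|_{\nu_1}\|h\|_{\nu_2}\quad\text{if }\nu_1,\nu_2>1,\ (\nu_1-1)(\nu_2-1)\ge e^{-2\tau}.\tag{4}$$
If $g$ and $h$ vanish outside two sets at distance at least δ, then for $0<\alpha<1$,
$$\mathsf E[g(U)h(V)]\le e^{-\alpha(1-\alpha)\delta^2/\tau}\,\|g\|_{1/(1-\alpha)}\|h\|_{1/\alpha}.\tag{5}$$
This is a Davies–Gaffney estimate (cf. Davies, 1992). Since the constant matters here, the appendix proves it by Davies's method.

Given the past, with $x_{t-1}=x$ and $\sigma_t=\sigma$, the law of $x_t$ on the event $x_t\ne x$ has a density $k_\sigma(x,\cdot)$ of mass at most 1. Rescaling the space does not change operator norms, so we state one-step estimates for $\sigma=1$. We write $k$ and $p(x)$ for $k_\sigma$ and $p_\sigma(x)$ in this case.

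**PROPOSITION 1.** *With $q(x,y):=\mathsf P\{f(x+N)\le f(y)\}$, we have*
$$k(x,y)\le H(x,y)\min\{\lambda,1/q(x,y)\}.$$

**PROOF.** Let $q=q(x,y)$ and $q^-=\mathsf P\{f(x+N)<f(y)\}$. Break ties by independent uniform labels in $[0,1]$. The density of the chosen mutant is then $H(x,y)$ times
$$\int_0^1\lambda\bigl(1-q^--u(q-q^-)\bigr)^{\lambda-1}du\le\int_0^1\lambda(1-uq)^{\lambda-1}du\le\min\{\lambda,1/q\}.$$
Elitist rejection can only decrease this density. □

## 4. LOWER BOUND

To come close to a fixed point, the distribution of the search point must concentrate. Halving its spread in all $n$ directions multiplies the squared $L^2$-norm of its density by $2^n$. We therefore bound the growth of this norm in one step.

Suppose that the ES moves from $x$ to $y$, and let $A=\{f\le f(y)\}$. Typically, a mutant of $x$ hits $A$ with probability about $1/\lambda\approx\Phi(-c)$. If $y$ has success probability $\Phi(-z)$, then (3) forces $|x-y|\ge c-z$. For one pair this says little, since mutations have length about $\sqrt n$. But for fixed $A$, *every* such $x$ is that far from *every* such $y$, and an estimate like (5) limits the flow between two separated sets.

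The difficulty is that $A$ varies with $y$ through a continuum of sublevel sets. The first lemma treats all of them at once, at a cost independent of $n$ and $f$. Its binary splitting is that of Rademacher and Menshov. The use of a gap between exponents is related to Christ and Kiselev (2001).

**LEMMA 1.** *Let $a,F:\mathbb R^n\to(-\infty,\infty]$ be Borel functions and $r\ge0$. Suppose that $F(y)<a(x)$ implies $|x-y|\ge r$. Then, for $0<\alpha<1$, the kernel $K(x,y):=H(x,y)\mathbb 1\{F(y)<a(x)\}$ satisfies*
$$\|K\|_{1/\alpha}\le8(1+r^2)^2\,e^{-2\alpha(1-\alpha)r^2}.$$

**PROOF.** Put $\beta:=e^{-2\alpha(1-\alpha)r^2}$, $\tau:=1/(1+r^2)$, and $\kappa^2:=1/(2(1-e^{-\tau}))$. For $m\in\mathbb R^n$, let $X=m+\kappa U$ and $Y=m+\kappa V$, with $U,V$ as in Section 3. Then $Y-X$ is standard normal, so for $g,h\ge0$,
$$\int g\,Kh=\int\mathsf E\bigl[g(X)h(Y)\mathbb 1\{F(Y)<a(X)\}\bigr]\,dm.$$
For fixed $m$, say that a set $R$ of pairs has *cost* at most γ if, for all $g,h\ge0$,
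$$\mathsf E[g(X)h(Y)\mathbb 1_R(X,Y)]\le\gamma\,\bigl(\mathsf E g(X)^{1/(1-\alpha)}\bigr)^{1-\alpha}\bigl(\mathsf E h(Y)^{1/\alpha}\bigr)^{\alpha}.$$
By Hölder's inequality in $m$ and Fubini's theorem, it suffices to show that $\{F(y)<a(x)\}$ has cost at most $8(1+r^2)^2\beta$ for every $m$.

We will use the following observation. If the sets $A_i$ are pairwise disjoint, and so are the sets $B_i$, then $\bigcup_iA_i\times B_i$ costs no more than its most expensive rectangle. This is Hölder's inequality for sums.

Let $J:=\lceil4(1+r^2)^2\rceil$ and $M:=2^J$. For $0<i<M$, let $\theta_i\in(-\infty,\infty]$ be the least θ with $\mathsf P\{F(Y)\le\theta\}\ge i/M$. Put $\theta_0=-\infty$ and $\theta_M=\infty$. Let $i(x)$ and $j(y)$ count how many of $\theta_1,\dots,\theta_{M-1}$ lie strictly below $a(x)$ and $F(y)$, respectively. If $F(y)<a(x)$, then $j(y)\le i(x)$.

*Pairs with $j(y)<i(x)$.* Every such pair satisfies $F(y)<a(x)$, and hence $|x-y|\ge r$. Divide these pairs into $J$ classes according to the leading binary digit in which $i(x)$ and $j(y)$ differ. Each class is a union of rectangles as in the observation, one for each common prefix. The sides of each rectangle are at distance at least $r$. Since
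$$\frac{r^2}{\kappa^2\tau}\ge2r^2(1-\tau/2)\ge2r^2-1,$$
inequality (5) shows that each class costs at most $e^{1/4}\beta$.

*Pairs with $j(y)=i(x)=i$ and $F(y)<a(x)$.* Here $y$ lies in $B_i:=\{\theta_i<F<\theta_{i+1}\}$, and $\mathsf P\{Y\in B_i\}\le1/M$. Apply (4) with $\nu_1=1/(1-\alpha)$ and $\nu_2=1+e^{-2\tau}(1/\alpha-1)$, and then apply Hölder's inequality to $h\mathbb 1_{B_i}$. This shows that $\{x:i(x)=i\}\times B_i$ costs at most $M^{-(1/\nu_2-\alpha)}$. Moreover,
$$1/\nu_2-\alpha\ge(1-e^{-2\tau})\alpha(1-\alpha),\qquad(1-e^{-2\tau})\ln M\ge0.86\,\tau J\ln2\ge2r^2.$$
By the observation, these pairs together cost at most β.

The total cost is at most $(e^{1/4}J+1)\beta\le8(1+r^2)^2\beta$. □

The progress rate of SPHERE now emerges from the choice of α.

**LEMMA 2.** *We have $\|k\|_2^2\le\lambda$. For $0\le z<c/2$, the kernel $K(x,y):=k(x,y)\mathbb 1\{p(y)\ge\Phi(-z)\}$ satisfies $\|K\|_2^2\le C_0L^7e^{G(z)}$, where $C_0$ is an absolute constant.*

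**PROOF.** The first claim follows from $k\le\lambda H$ and (1) with $\alpha=1$.

For the second, let $m:=\lceil c^2\rceil$ and $v_j:=jc/m$. For every $q\in[0,1]$,
$$\min\{\lambda,1/q\}\le2+9(1+c)\sum_{j=0}^me^{v_j^2/2}\,\mathbb 1\{q<\Phi(-v_j)\}.\tag{6}$$
This is clear for $q\ge1/2$. Otherwise take the largest $j$ with $q<\Phi(-v_j)$. If $j=m$, use $\lambda=e^{v_m^2/2}$. If $j<m$, use $q\ge\Phi(-v_{j+1})$, inequality (2), and $(v_{j+1}^2-v_j^2)/2\le1$.

Fix $v\in[0,c]$. Let $a(x)$ be the least θ with $\mathsf P\{f(x+N)\le\theta\}\ge\Phi(-v)$. Let $F(y):=f(y)$ if $p(y)\ge\Phi(-z)$, and $F(y):=\infty$ otherwise. Then
$$F(y)<a(x)\iff q(x,y)<\Phi(-v)\ \text{ and }\ p(y)\ge\Phi(-z).$$
By (3) with $A=\{f\le f(y)\}$, such a pair has $|x-y|\ge(v-z)_+$. So Lemma 1 applies to each term of (6). Together with Proposition 1, it gives
$$\|K\|_{1/\alpha}\le2+72(1+c)(1+c^2)^2\sum_{j=0}^m\exp\Bigl(\tfrac12v_j^2-2\alpha(1-\alpha)(v_j-z)_+^2\Bigr).$$
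The exponent is nondecreasing in $v_j$, because $4\alpha(1-\alpha)\le1$. Choose
$$\alpha:=\frac{c}{2(c-z)}\in[1/2,1).$$
At $v_m=c$ the exponent then equals $cz$, so $\|K\|_{1/\alpha}=O(c^7)e^{cz}$. Since $cz/\alpha=G(z)$ and $1/\alpha\le2$, inequality (1) completes the proof. □

Very small success probabilities limit the progress as well.

**LEMMA 3.** *Let $\varepsilon,\varepsilon'\in[1/\lambda,1]$, and put $S:=\{x:p(x)\le\varepsilon\}$ and $S':=\{x:p(x)\le\varepsilon'\}$.*

*(i) The kernel $\mathbb 1_S(x)k(x,y)\mathbb 1_{S'}(y)$ has squared $L^2$-operator norm at most $(36L)^2\lambda^2\varepsilon\varepsilon'$.*

*(ii) If $\varepsilon=\lambda^{-1/4-\delta}$ with $\delta>0$, the kernel $\mathbb 1_S(x)k(x,y)$ has squared $L^2$-operator norm at most $72L\,\lambda^{1-2\delta^2/5}$.*

The proof is in the appendix. In view of Lemmas 2 and 3, we assign to step $t$ the number
$$g_t:=\min\Bigl\{G(z(\tilde p_t)),\ \ \bigl(2-\xi(p_t)-\xi(\tilde p_t)\bigr)L,\ \ \bigl(1-\tfrac25(\xi(p_t)-\tfrac14)_+^2\bigr)L\Bigr\}\in[0,L].$$
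To handle the adaptation we enumerate its decisions, as Jägersküpper (2006) does.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let a Gaussian (1+,λ) ES\* with $\lambda\ge16$ minimize any Borel function. With probability at least $1-e^{-n}$, for all $T$ by which the search point has moved,*
$$n\ln\frac{s\sqrt n}{|x_T-x^*|}\le\sum_{t=1}^Tg_t+CT\ln L+3n+L.\tag{7}$$

**PROOF.** Fix $T$. The *record* of a run lists, for each $t\le T$:

- the adaptation decision, and whether the search point moved;
- $\min\{z(\tilde p_t),c/2\}$, rounded up to a multiple of $1/c$;
- $\xi(p_t)L$ and $\xi(\tilde p_t)L$, rounded down to integers.

There are at most $B^T$ records, where $B=O(L^3)$. Let $\hat g_t$ be defined like $g_t$, but from the rounded values. As $G$ is $2c$-Lipschitz, $0\le\hat g_t\le g_t+2$.

Fix a record with moves at the steps $t_1<\dots<t_m$, where $m\ge1$. It determines all strengths, including $s$. Let $K_t$ be $k_{\sigma_t}$ restricted to the pairs $(x,y)$ that give the recorded values in step $t$. Lemmas 2 and 3 yield
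$$\|K_t\|_2^2\le\exp(\hat g_t+C_1\ln L)$$
with an absolute constant $C_1$.

Let $D$ be the ball of radius $R$ around $x^*$, and let $u:=k_s(x_0,\cdot)$. Condition on the past at the steps $T,T-1,\dots,1$ in turn. This shows that the probability $P$ of having this record and $x_T\in D$ satisfies
$$P\le\int u\cdot K_{t_2}\cdots K_{t_m}\mathbb 1_D .$$
We have $\|u\|_2^2\le\sup u\le\lambda(2\pi s^2)^{-n/2}$ and $\mathrm{vol}(D)\le(2\pi eR^2/n)^{n/2}$. By the Cauchy–Schwarz inequality,
$$P^2\le\lambda\Bigl(\frac{\sqrt e\,R}{s\sqrt n}\Bigr)^n\exp\Bigl(\sum_{t\le T}\hat g_t+C_1T\ln L\Bigr).$$
Choose $R$, depending only on the record, so that the right side equals $e^{-2n}(2B)^{-2T}$. The sum of $P$ over all records and all $T\ge1$ is then at most $e^{-n}$. Outside these events $|x_T-x^*|>R$, where
$$n\ln\frac{s\sqrt n}{R}=\sum_{t\le T}\hat g_t+C_1T\ln L+2T\ln(2B)+\tfrac52n+L.$$
This implies (7). □

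We now turn (7) into runtime bounds. Let $d:=|x_0-x^*|$, and from now on let $T$ be the first time with $|x_T-x^*|\le2^{-b}d$. Fix any constant $\kappa\ge2$. Call a run *regular* if $T<\infty$, $s\ge dn^{-\kappa}$, and the strength is changed after at most $T/L$ of the first $T$ steps. The original 1/5-rule meets the last condition whenever $\lambda\ln\lambda\le n$.

**THEOREM 2.** *Let $\lambda=\mathrm{poly}(n)$ tend to infinity, and let $b=\omega(\ln n)$. Let a Gaussian (1+,λ) ES\* minimize any Borel function. Outside an event of probability $e^{-n}$, every regular run has the following properties.*

*(a) Let $z=z(p)$ satisfy $\Omega(1)\le z\le c/2$. If $p_t\ge p$ for all $t\le T$, then*
$$T\ge(1-o(1))\,\frac{bn\ln2}{2z(c-z)}.$$

*(b) If $p_t=O(1/\lambda)$ uniformly for $t\le T$, then $T=\Omega(bn/\ln\ln\lambda)$.*

*(c) If $T=O(bn/\ln\lambda)$, then $p_t\le\lambda^{-\Omega(1)}$ in $\Omega(T)$ steps.*

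*(d) We have $T\ge(1-o(1))\,bn\ln2/\ln\lambda$. If also $T\le(1+o(1))\,bn\ln2/\ln\lambda$, then $p_t=\lambda^{-1/4\pm o(1)}$ in all but $o(T)$ steps.*

**PROOF.** For a regular run, (7) gives
$$(1-o(1))\,bn\ln2\le\sum_{t\le T}g_t+CT\ln L.\tag{8}$$
Since $g_t\le L$, this proves the first claim of (d). In particular, $T\ge L$ for large $n$.

Call a step $t<T$ *ordinary* if the strength is kept after it, so that $\tilde p_t=p_{t+1}$. There are at most $T/L+1$ other steps, and they contribute at most $2T$ to the sum in (8).

In (a), ordinary steps have $g_t\le G(z)$, and $G(z)\ge zc=\omega(\ln L)$. In (b), they have $g_t=O(1)$. Both claims follow from (8).

In (c), inequality (8) forces $g_t=\Omega(L)$ in $\Omega(T)$ ordinary steps. Since $G(z)\le2cz$, these steps have $z(p_{t+1})=\Omega(c)$. Now apply (2).

For the second claim of (d), inequality (8) gives $\sum_t(L-g_t)=o(TL)$. Fix $\delta\in(0,1/4)$. If $p_t\le\lambda^{-1/4-\delta}$, then $L-g_t\ge\frac25\delta^2L$. If $\tilde p_t\ge\lambda^{-1/4+\delta}$, then (2) gives $z(\tilde p_t)\le c\sqrt{1/4-\delta}\le(1/2-\delta)c$, so $L-g_t\ge4\delta^2L$. Each case therefore occurs in only $o(T)$ steps. Finally, let δ tend to zero slowly. □

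For $p=1/5$ we have $z=0.8416\ldots$, and (a) reads
$$T\ge(0.291\ldots-o(1))\,bn/\sqrt{\ln\lambda}.$$

The order of this bound also holds for rules that change the strength slightly in every step. If $\tau:=\sigma_{t+1}/\sigma_t=1\pm O(n^{-1/2})$, then the Cauchy–Schwarz inequality for the two Gaussian densities gives
$$p_{t+1}^2\le\tilde p_t\,\bigl(1-(\tau^2-1)^2\bigr)^{-n/2}=O(\tilde p_t).$$
Inequality (8) does not use the limit on the number of changes. For such factors, $p_t=\Omega(1)$ for all $t\le T$ therefore implies $T=\Omega(bn/\sqrt{\ln\lambda})$ without that limit.

## 5. UPPER BOUND

We first confirm that SPHERE attains the bounds in (a) and (d). This is the classical progress computation, carried out for a whole run.

Call $N$ *typical* if $\bigl||N|^2/n-1\bigr|\le n^{-1/4}$ and its components in two prescribed directions are at most $n^{1/4}$ in absolute value. This fails with probability $e^{-\Omega(\sqrt n)}$. Hence polynomially many mutations are w.o.p. all typical.

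**THEOREM 3.** *Let $\lambda=\mathrm{poly}(n)$ tend to infinity, $1\le b=\mathrm{poly}(n)$, and $\Omega(1)\le z\le(1-\Omega(1))c$. On SPHERE with $x^*=0$, there is a Gaussian (1+λ) ES\* whose run is w.o.p. regular, has $(1-o(1))z\le z(p_t)\le z$ for all $t\le T$, and satisfies*
$$T\le(1+o(1))\,\frac{bn\ln2}{2z(c-z)}.$$

**PROOF.** Let $\eta:=1/L$ and $\zeta:=\sigma n/(2|x|)$. Start with $\zeta=(1-\eta)z$. Multiply σ by $1-\eta$ after each step that leaves $\zeta>(1-\eta)z$.

If $N_1$ is the component of $N$ towards the origin, then
$$\frac{|x+\sigma N|^2}{|x|^2}=1-\frac{4\zeta}{n}\Bigl(N_1-\zeta\frac{|N|^2}{n}\Bigr).\tag{9}$$
With typical mutations, a step reduces $|x|$ by a fraction $O(cn^{-3/4})=o(\eta)$. Thus every step begins with $(1-\eta)^2z\le\zeta\le(1-\eta)z$. It also follows that $T=\Omega(bn^{3/4}/c)$, while σ changes $O(bL)$ times and $s=\Omega(d/n)$. So the run is regular once $T<\infty$.

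By (9), $p_t$ lies between the two values $\Phi(-\zeta(1\pm n^{-1/4}))$, up to an error $e^{-\Omega(\sqrt n)}$. The normal density is at least $1/\mathrm{poly}(n)$ on $[-c,0]$. Hence $(1-3\eta)z\le z(p_t)\le z$ for large $n$.

Call a step *good* if some mutant has $N_1\ge c-1$. By (2), $\lambda\Phi(1-c)\to\infty$, so the steps are independently good with probability $1-o(1)$. By (9), a good step decreases $n\ln|x|$ by at least
$$2(1-\eta)^2z(c-1-z)=(1-o(1))\,2z(c-z),$$
and no step increases it. The claimed number of steps is $\Omega(n/L)$. By Hoeffding's inequality, w.o.p. a $1-o(1)$ fraction of them are good. □

Theorem 2(a) concerns runs that actually keep their success probability high. Could it hold for every run of the original 1/5-rule? It cannot, because a function can lead the rule to alternate between very high and very low success probabilities.

**THEOREM 4.** *There is a constant $\delta>0$ with the following property. For $n<\lambda=\mathrm{poly}(n)$ and $n$ large, there are a Borel function with a unique minimizer $x^*$ and an initialization such that, for $b\ge1$, the (1+λ) ES with the original 1/5-rule has $T=O(bn/\ln\lambda)$ with probability $1-O(bn\lambda^{-2\delta})$.*

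For example, this probability tends to 1 if $\lambda\ge n^{1/\delta}$ and $b\le\sqrt n$.

**PROOF.** Since $\lambda>n$, the rule acts after every step. Map $x$ to the point $\pi(x)$ of the plane given by its first coordinate and the length of its remaining coordinates. We plan a route in this plane and then define $f$ so that the ES follows it.

*The route.* Let $\delta:=10^{-6}$, $c':=(1-4\delta)c$, $a_0:=(0,1)$, and $\sigma_0:=\sigma_1:=c/(5n)$. Writing $\rho_t$ for the second coordinate of $a_t$, define
$$\zeta_t:=\frac{\sigma_tn}{2\rho_{t-1}},\qquad m_t:=a_{t-1}+(0,\sigma_t\zeta_t),\qquad a_t:=m_t+c'\sigma_te_t.$$
Here $e_t=(1,0)$ for odd $t$ and $e_t=(4/5,-3/5)$ for even $t$. Call $t$ *baited* if it is even and $\zeta_t\le c/10$. Put $\sigma_{t+1}:=2\sigma_t$ if $t$ is baited, and $\sigma_{t+1}:=\sigma_t/2$ otherwise. Then $\sigma_u\le2\sigma_t$ for all $u\ge t-1$.

We claim that $c/41\le\zeta_t\le c/9$ for even $t$. Initially $\zeta_2=(1+o(1))c/20$. If the claim holds at $t$, the steps $t$ and $t+1$ change ρ by a factor $1\pm O(L/n)$. Together they decrease it by at least
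$$\sigma_t\bigl(\tfrac35c'-(5+o(1))\zeta_t\bigr)\ge\sigma_tc/25.$$
So $\zeta_t\le\zeta_{t+2}\le(1+o(1))\zeta_t$ if $t$ is baited, and $\zeta_{t+2}=(1+o(1))\zeta_t/4$ otherwise. This proves the claim. For odd $t$ we get $\zeta_t=(2+o(1))\zeta_{t+1}$.

The same two steps increase the first coordinate by at most $3\sigma_tc$, and $\sigma_tc=\Theta(\rho_tL/n)$. Hence $a_t$ converges to $\pi(x^*)$ for a point $x^*$ on the first axis, and
$$|a_t-\pi(x^*)|=\Theta(\rho_t)=O\bigl(e^{-\Omega(tL/n)}\bigr).\tag{10}$$

*The function.* Let $B_t$ be the disc of radius $\delta c\sigma_t$ around $a_t$, and give it the value $1/(2t+1)$. Let $D_t$ be the disc of radius $4\delta c\sigma_t$ around $m_t$. Give it the value $1/(2t)$ if $t$ is baited, and no value otherwise.

Put $f(x^*):=0$. For other $x$, let $f(x)$ be the least value of a disc containing $\pi(x)$, or 2 if there is none. Only finitely many discs contain such a point. Choose $x_0$ with $\pi(x_0)=a_0$.

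Every valued disc with index above $t$ has radius at most $8\delta c\sigma_t$. Its centre is at distance at least $\sqrt{1+82^{-2}}\,c'\sigma_t$ from $m_t$. For $D_{t+1}$ with odd $t$, this follows from $m_{t+1}-m_t=\sigma_t(c',\zeta_{t+1}/2)$. For all other such discs, the first coordinates already differ by at least $1.3\,c'\sigma_t$. In particular, $f(x_0)=1$.

*The run.* Suppose that step $t$ starts with the planned strength at a point $x$ with $f(x)=1/(2t-1)$, so that $\pi(x)\in B_{t-1}$. Expanding the length of the last $n-1$ coordinates shows that a typical mutant has the image
$$m_t+\sigma_t\bigl(w+Z+o(1)\bigr).$$
Here $Z$ is standard normal in the plane, and $w=(\pi(x)-a_{t-1})/\sigma_t$ satisfies $|w|\le2\delta c$. Three facts follow.

- Hitting a valued disc with index above $t$ requires $|Z|\ge(1+\delta)c$. Some mutant does so with probability at most $\lambda^{-2\delta}$.
- Since $|c'e_t-w|\le(1-2\delta)c$, each mutant hits $B_t$ with probability at least $\lambda^{-1+\delta}$. So w.o.p. some mutant does.
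- Each mutant lands in $D_t$ with probability $1-o(1)$, so w.o.p. nine tenths of them do. If $t$ is baited, these are successful. Otherwise they fail, because $D_t$ misses $B_{t-1}$, $B_t$, and all later valued discs.

With probability $1-O(\lambda^{-2\delta})$, the step therefore ends with $f(x_t)=1/(2t+1)$ and the planned strength. A union bound and (10) complete the proof. □

## 6. DISCUSSION AND OUTLOOK

For regular Gaussian runs, the factor $\sqrt{\ln\lambda}$ is a consequence of the success probability, and no choice of function removes it. The exponent in $\lambda^{-1/4}$, which can be read off the SPHERE model, is likewise necessary on every function for a run at the optimal speed $(\ln\lambda)/n$.

Isotropy alone would not suffice. In Theorem 3 with $z=c/2$, replace each mutation by an extremely short one with probability 1/2. The success probability becomes at least $1/4-o(1)$, while the runtime proof is unaffected. The argument of Section 4 breaks down at the shift inequality (3).

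Jägersküpper (2006) also proposes a modified rule, which aims at one successful *step* in five and thus at $p_t=\Theta(1/\lambda)$. The argument sketched there expects a relative gain of order $(\ln\lambda)/n$ at this target. For $\lambda\to\infty$, Theorem 2(b) excludes that speed for regular Gaussian runs that stay at the target. The rule leaves its target when it halves the strength, so (b) does not determine its runtime.

Two questions remain open. First, for $p_t=\lambda^{-\xi+o(1)}$ with $1/4<\xi<1$, SPHERE gains about $4\sqrt\xi(1-\sqrt\xi)L$ per step in $n\ln|x|$. Our bound is $\min\{1-\frac25(\xi-\frac14)^2,\,2-2\xi\}L$, which is larger by a factor of at most $(1+\sqrt2)/2<1.21$. We do not know whether SPHERE is extremal in this range. Second, Theorem 1 allows the strength to change by a constant factor in every step, but then it refers to $\tilde p_t$. We do not know whether Theorem 2(a) extends to such runs.

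## APPENDIX

### Proof of inequality (5)

Let γ be the standard Gaussian measure, and let $Q_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\Delta-x\cdot\nabla$. Then $\mathsf E[g(U)h(V)]=\int g\,Q_\tau h\,d\gamma$. Put $\nu:=1/\alpha$, and let ψ be bounded and β-Lipschitz.

First let $h$ be a positive constant plus a nonnegative smooth function of compact support. Put $u:=Q_th$ and $I(t):=\int e^{\nu\psi}u^\nu d\gamma$. Integrating by parts and completing the square gives
$$I'=-\int e^{\nu\psi}\bigl(\nu(\nu-1)u^{\nu-2}|\nabla u|^2+\nu^2u^{\nu-1}\nabla\psi\cdot\nabla u\bigr)d\gamma\le\frac{\nu^3\beta^2}{4(\nu-1)}\,I.$$
Hence
$$\|e^\psi Q_\tau h\|_\nu\le\exp\Bigl(\frac{\beta^2\tau}{4\alpha(1-\alpha)}\Bigr)\|e^\psi h\|_\nu .$$
By density, this holds for all $h\ge0$.

Now let $h$ vanish outside $B$, and take $\psi:=\beta\min\{\mathrm{dist}(\cdot,B),\delta\}$. Then $\psi=0$ on $B$, and $\psi=\beta\delta$ wherever $g\ne0$. Hölder's inequality with $\beta:=2\alpha(1-\alpha)\delta/\tau$ gives (5). □

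### Proof of Lemma 3

Put $\bar\varepsilon:=36L\varepsilon$. We first show that
$$\|H_{1/2}\mathbb 1_S\|_2^2=\|\mathbb 1_SH_{1/2}\|_2^2\le\bar\varepsilon,\tag{11}$$
where $\mathbb 1_S$ acts by multiplication. The passage from sets to functions follows Bilu and Linial (2006).

Let $e(A,B):=\int_A\int_BH$, and let $|A|$ denote volume. For every pair $x,y$, we have $f(y)\le f(x)$ or $f(x)\le f(y)$. Since $H$ is symmetric, $e(A,A)\le2\varepsilon|A|$ for all $A\subseteq S$. As $H=H_{1/2}H_{1/2}$, the Cauchy–Schwarz inequality gives $e(A,B)\le2\varepsilon\sqrt{|A||B|}$ for $A,B\subseteq S$.

Let $g\ge0$ be square integrable and vanish outside $S$. Put $A_i:=\{2^{i-1}<g\le2^i\}$ for $i\in\mathbb Z$, and $m:=\lceil\log_2\lambda\rceil$. Use the last bound when $|i-j|\le m$. For the other terms, use symmetry and $\sum_je(A_i,A_j)\le|A_i|$. This gives
$$\int g\,Hg\le\sum_{i,j}2^{i+j}e(A_i,A_j)\le\bigl(2\varepsilon(2m+1)+2\cdot2^{-m}\bigr)\sum_i4^i|A_i|\le16(m+1)\varepsilon\|g\|_2^2.$$
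Since $16(m+1)\le36L$, we obtain (11). Part (i) follows from $k\le\lambda H_{1/2}H_{1/2}$.

For (ii), let $W:=H_t\mathbb 1_S+\bar\varepsilon$, where $H_t$ is now applied to the function $\mathbb 1_S$. Inequality (11) holds for every translate of $S$. Averaging over translates gives
$$\int W(H_{1/2}w)^2\le2\bar\varepsilon\|w\|_2^2\qquad\text{for all }w\in L^2.$$
The inequality of Cordes (1987) states that $\|A^\theta B^\theta\|\le\|AB\|^\theta$ for bounded positive semidefinite operators and $0\le\theta\le1$. Hence $\int W^\theta(H_{\theta/2}w)^2\le(2\bar\varepsilon)^\theta\|w\|_2^2$, with equality at $\theta=0$. Differentiate there, and put $\ell:=-\ln(2\bar\varepsilon)$. For $w$ with two derivatives in $L^2$, we obtain
$$\tfrac12\int|\nabla w|^2\ge\int w^2(\ell+\ln W).\tag{12}$$

Let $\nu:=5/\delta$, which exceeds 6 because $\delta\le3/4$. Let $g\ge0$ be bounded, vanish outside a bounded subset of $S$, and have $\|g\|_\nu=1$. Put $u:=H_tg$ and $I(t):=\int u^\nu$. Hölder's inequality gives $u^\nu\le W^{\nu-1}H_t(g^\nu)$. Since $\int H_t(g^\nu)=1$, Jensen's inequality yields
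$$\int u^\nu\ln W\ge\frac1{\nu-1}\int u^\nu\ln\frac{u^\nu}{H_t(g^\nu)}\ge\frac{I\ln I}{\nu-1}.$$
The heat equation and (12) with $w=u^{\nu/2}$ now give, for $t>0$,
$$I'=-\frac{4(\nu-1)}{\nu}\cdot\frac12\int|\nabla w|^2\le-\frac4\nu\bigl((\nu-1)\ell+\ln I\bigr)I.$$
As $I(0)=1$, it follows that $\ln I(1)\le-(\nu-1)\ell(1-e^{-4/\nu})$.

Let $\nu':=\nu/(\nu-1)$. By density and duality, $\|\mathbb 1_SH\|_{\nu'}^{\nu'}\le(2\bar\varepsilon)^{1-e^{-4/\nu}}$. By (1) and $k\le\lambda H$, the squared norm in (ii) is at most $72L\lambda^E$, where
$$E=\frac\nu{\nu-1}-\Bigl(\frac14+\delta\Bigr)(1-e^{-4/\nu})\le1+\frac1\nu+\frac2{\nu^2}-(1+4\delta)\Bigl(\frac1\nu-\frac2{\nu^2}\Bigr)\le1-\frac{4\delta}\nu+\frac{10}{\nu^2}=1-\frac25\delta^2 .\qquad\square$$
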